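# Bounded Normalised Representations of Rational Stochastic Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Gilbert, Habrard, Ouardi and Tommasi proved that every rational stochastic tree language has a minimal weighted automaton whose states all compute probability distributions. Their theorem gives no control of the weights, and their construction can make them arbitrarily large, already with three states. We show that the states can be chosen so that each rule weighs, in absolute value, at most the probability of its symbol. This bound is optimal. The resulting automaton is stable under perturbation, and it can be rounded to a model that is still exactly stochastic, with a number of bits independent of the language. With additional states, the negative weights of every state can be made to sum to at most $\varepsilon$ in absolute value, while the language is computed exactly. None of these results assumes a finite average tree size. Finally, we prove that such an almost probabilistic automaton is computable, whereas no algorithm finds a minimal normalised automaton with bounded weights.

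## 1 Introduction

We study the representation of probability distributions over trees by weighted tree automata with real weights. These distributions are called rational stochastic tree languages (RSTL). Real weights provide a canonical minimal representation, which can be inferred from a sample [1]. They also define distributions that no probabilistic automaton computes [2]. The price is that states and weights lose their probabilistic meaning.

Denis, Gilbert, Habrard, Ouardi and Tommasi restored this meaning for the states. Their main theorem [3, Theorem 2] says that every RSTL has a minimal automaton in which each state computes a stochastic language, so that trees can be generated from the root downwards. The weights remain uncontrolled. They sum to one at each state, but this may result from the cancellation of arbitrarily large numbers, and a small error in one weight may then destroy the distribution.

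Other normal forms do not remove this difficulty. Models with nonnegative weights can be rescaled into probabilistic ones [4,5], but they do not cover all RSTL. On words, every rational stochastic language is an affine combination of two probabilistic automata [6], at the cost of minimality. The singular value form of Rabusseau, Balle and Cohen [7] is minimal and applies to trees of finite average size. Its states are not distributions, and the bounds on its weights involve ratios of Hankel singular values.

Our first result strengthens the theorem of [3] without any new hypothesis or any new state. All weights can be taken in $[-1,1]$, even after division by the probability of the symbol they produce. The same holds for the weight of a partial derivation of any length. A total error $\Lambda$ in these weights changes the distribution by at most $(1+\Lambda)^{N+1}-1$ on the trees of size at most $N$. Moreover, the weights can be rounded so that every state remains exactly stochastic.

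We then give up minimality. Every RSTL is computed exactly by an automaton that is probabilistic up to a negative weight $\varepsilon$ per state, and polynomially many states in $1/\varepsilon$ suffice. Lastly, we show that an automaton with such small negative weights can be found by an algorithm, while a bounded minimal one cannot.

Two of our tools are classical. Bases of maximal volume go back to Auerbach. They are known in learning theory as barycentric spanners [8], and Liu and Moitra use them for low-rank distributions on words [9]. Invariant cones, and the link between polyhedral cones and nonnegative weights, go back to Heller [10]. On words, it is enough to take a spanner of the residual languages. On trees this fails, because a nonnegative function of two sibling subtrees can be far from every mixture of products of residuals. This is related to the gap between the tensor products of two cones [11]. We therefore choose the states in a larger set, and our non-computability result shows that no effective selection rule can replace this choice.

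Section 2 fixes the notation. Section 3 contains the bounded representation and its numerical properties. Almost probabilistic automata are built in Section 4, and Section 5 treats computability.

## 2 Preliminaries

We keep close to the notation of [3].

**Trees and Contexts.** Let $\mathcal F$ be a finite ranked alphabet whose ranks are at most $m$, where $m\ge1$. We write $T(\mathcal F)$ for the set of trees and $|t|$ for the number of nodes of $t$. Constants have height $0$. A *context* $c$ is a tree in which $k\ge0$ leaves are holes, written $\square$. Filling the holes from left to right gives the tree $c[t_1,\dots,t_k]$.

**Tree Series.** A *series* is a map $r:T(\mathcal F)\to\mathbb R$. If it is absolutely summable, its *mass* is $\langle r\rangle=\sum_t r(t)$. A *stochastic language* is a nonnegative series of mass one. It is *strongly consistent* if the average size of a tree is finite.

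For a context $c$ with one hole, put $(\dot c r)(t)=r(c[t])$, and let $W_r$ be the span of these series. The *residuals* of a stochastic language $p$ are the series $\dot cp/\langle\dot cp\rangle$ with $\dot cp\neq0$.

**Weighted Tree Automata.** A weighted tree automaton (WTA) has finitely many states $q$, real initial weights $\tau(q)$, and a real weight $w$ for each rule $q\to f(q_1,\dots,q_k)$. The series $r_q$ of its states are determined by
$$r_q(f(t_1,\dots,t_k))=\sum_{q_1,\dots,q_k}w\big(q\to f(q_1,\dots,q_k)\big)\prod_{l=1}^k r_{q_l}(t_l),\tag{1}$$
and it computes $\sum_q\tau(q)r_q$. Conversely, any finite family of series satisfying identities of the form (1) is the family of state series of a WTA. An RSTL is a stochastic language computed by a WTA.

We call a WTA *normalised* if it computes a stochastic language and so does each of its states. Its initial weights then sum to one, as do the weights of the rules of each state. For a context $c$ with $k$ holes, we write
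$$P_q(c)=\sum_{t_1,\dots,t_k}r_q(c[t_1,\dots,t_k])$$
for the probability that a tree drawn from $q$ begins with $c$. In particular, $P_q(f)$ denotes the probability of the root symbol $f$. The construction of [3] produces a minimal normalised WTA by taking as states a basis of $W_p$ made of residuals.

*Example 1.* Let $0<\theta\le1$, and put $p(f(a_\sigma,a_{\sigma'}))=(1+\theta\sigma\sigma')/4$ for signs $\sigma,\sigma'$. There are exactly three residuals: $p$ and the two series $u_\pm(a_\sigma)=(1\pm\theta\sigma)/2$. They are independent, so the construction of [3] has no choice. It gives the rule $p\to f(u_\sigma,u_{\sigma'})$ the weight $(1+\sigma\sigma'/\theta)/4$, which is unbounded as $\theta\to0$.

Adding $\Lambda$ to the weight of $u_+\to a_+$ changes the value of $f(a_+,a_+)$ by $\Lambda+\Lambda^2(1+1/\theta)/4$. This is also unbounded for every fixed $\Lambda>0$.

### 2.1 The Canonical Representation and Its Cone

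Let $p$ be an RSTL. We use the following facts about its canonical representation ([1]; see also [3, Section 2.1]).

The dimension $n$ of $W_p$, called the *rank* of $p$, is the least number of states of a WTA for $p$. Let $V$ be the dual of $W_p$, and let $\mu(t)\in V$ be evaluation at $t$. The vectors $\mu(t)$ span $V$, and there are multilinear maps $\mu(f)$ such that
$$\mu(f(t_1,\dots,t_k))=\mu(f)(\mu(t_1),\dots,\mu(t_k)).$$
Composing them gives a multilinear map $\mu(c)$ for every context $c$.

We regard each $\alpha\in W_p$ as a linear form on $V$, so that $\alpha(\mu(t))=\alpha(t)$. A basis $p_1,\dots,p_n$ of $W_p$, with dual basis $e_1,\dots,e_n$, defines a WTA for $p$ in which $q_i$ computes $p_i$:
$$\tau(q_j)=p(e_j),\qquad w\big(q_i\to f(q_{j_1},\dots,q_{j_k})\big)=p_i\big(\mu(f)(e_{j_1},\dots,e_{j_k})\big).\tag{2}$$
Every minimal WTA for $p$ is of this form, because the span of its state series contains $W_p$.

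The series of $W_p$ are absolutely summable, since $\langle\dot cp\rangle\le1$. Hence $s=\sum_t\mu(t)$ exists, and
$$\alpha(s)=\langle\alpha\rangle,\qquad \sum_f\mu(f)(s,\dots,s)=s.\tag{3}$$

Let $K$ be the closed convex cone generated by the $\mu(t)$, and write $x\preceq y$ when $y-x\in K$. The dual cone $K^*$ consists of *all* nonnegative series in $W_p$. It spans $W_p$, so $K\cap(-K)=\{0\}$. A vector lies in $K$ if and only if every $\alpha\in K^*$ is nonnegative on it. It is interior to $K$ if and only if every nonzero $\alpha\in K^*$ is positive on it. In particular, $s$ is interior.

For an interior vector $D$, the set
$$S_D=\{\alpha\in K^*:\alpha(D)=1\}$$
is compact and spans $W_p$, and $\|x\|_D=\min\{\lambda\ge0:-\lambda D\preceq x\preceq\lambda D\}$ is a norm. Note that $S_s$ is the set of stochastic languages in $W_p$.

A multilinear map is *positive* if it sends $K\times\dots\times K$ into $K$, or into $[0,\infty)$ when it is a form. All the maps $\mu(c)$ are positive, by multilinearity and continuity.

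## 3 Bounded Normalised Representations

### 3.1 Bounding the Weights

We need two lemmas. The first is Auerbach's argument, applied to $S_D$.

**Lemma 1.** *If $D$ is interior to $K$, then $S_D$ contains a basis of $W_p$ whose dual basis satisfies $-D\preceq e_j\preceq D$ for all $j$.*

*Proof.* Choose $\alpha_1,\dots,\alpha_n\in S_D$ with the largest possible absolute determinant. They form a basis. By Cramer's rule, the coordinate $\alpha(e_j)$ of any $\alpha\in S_D$ is the factor by which the determinant changes when $\alpha$ replaces $\alpha_j$. Thus $|\alpha(e_j)|\le1$. It follows that $\alpha(D\pm e_j)\ge0$ for all $\alpha\in K^*$. □

**Lemma 2.** *If $G$ is a positive $k$-linear form and $-D_l\preceq x_l\preceq D_l$ for each $l$, then $|G(x_1,\dots,x_k)|\le G(D_1,\dots,D_k)$.*

*Proof.* The vectors $x_l^\pm=(D_l\pm x_l)/2$ lie in $K$. Their difference is $x_l$ and their sum is $D_l$. So $G(x_1,\dots,x_k)$ is a signed sum of the $2^k$ nonnegative numbers $G(x_1^\pm,\dots,x_k^\pm)$, whose sum is $G(D_1,\dots,D_k)$. □

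Write $w(q\Rightarrow c[q_1,\dots,q_k])$ for the total weight of the runs on $c$ that carry $q$ at the root and $q_1,\dots,q_k$ at the holes.

**Theorem 1.** *Every RSTL is computed by a minimal normalised WTA in which $|\tau(q)|\le1$ and*
$$\big|w(q\Rightarrow c[q_1,\dots,q_k])\big|\le P_q(c)$$
*for all contexts $c$ and all states $q,q_1,\dots,q_k$. In particular, each rule satisfies $|w(q\to f(q_1,\dots,q_k))|\le P_q(f)\le1$.*

*Proof.* Apply Lemma 1 with $D=s$, and take the WTA (2) of the resulting basis $p_1,\dots,p_n$. It has $n$ states, and they are stochastic because they lie in $S_s$. We have $|\tau(q_j)|=|p(e_j)|\le p(s)=1$.

The form $G=p_i\circ\mu(c)$ is positive. Its value at $(e_{j_1},\dots,e_{j_k})$ is $w(q_i\Rightarrow c[q_{j_1},\dots,q_{j_k}])$, and its value at $(s,\dots,s)$ is $P_{q_i}(c)$. Lemma 2 concludes the proof. □

**Definition 1.** *A* bounded representation *of $p$ is the WTA of a basis $p_1,\dots,p_n\in S_s$ whose dual basis satisfies $-s\preceq e_j\preceq s$.*

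In such a basis, the vectors of $K$ have nonnegative coordinates, $s=\sum_je_j$, and
$$s+\sum_j\xi_je_j\in K\quad\text{whenever}\quad\sum_j|\xi_j|\le1.\tag{4}$$

The generation process of [3, Section 3.2] maintains the weights of all assignments of states to the holes of the current context. The proof above also applies with $p$ in place of $p_i$. Hence these weights, divided by the probability of the context, stay in $[-1,1]$ during the whole process.

*Example 2.* In Example 1, $S_s$ is the triangle whose vertices are $p$ and the point masses at $a_+$ and $a_-$. These vertices form the basis of maximal volume, although the last two are not residuals when $\theta<1$. The weights of the binary rules become $(1+\theta\sigma\sigma')/4$.

The upper bound $P_q(f)$ is attained whenever $f$ is a constant. The lower bound cannot be improved by any constant factor either. The argument is the classical one for comparing a symmetric convex body with a simplex.

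**Proposition 1.** *For each $n\ge3$, there is an RSTL of rank $n$ for which every minimal normalised WTA has a rule of weight at most $-(1-2/n)P_q(f)$, with $P_q(f)>0$.*

*Proof.* Put $k=n-1$. Take constants $a_{i,\sigma}$ for $1\le i\le k$ and $\sigma=\pm1$, and unary symbols $g_x$ for $x\in\{\pm1\}^k$. For $y\in\mathbb R^k$, define
$$u_y(a_{i,\sigma})=\frac{1+\sigma y_i}{4k},\qquad u_y(g_x(t))=2^{-n}u_x(t).$$
The map $y\mapsto u_y$ is affine and injective, and $u_y$ is stochastic exactly when $y\in[-1,1]^k$. For $p=u_0$, the space $W_p$ has dimension $n$, and its elements of mass one are the $u_y$.

A minimal normalised WTA therefore has states $u_{y_1},\dots,u_{y_n}$ with each $y_j$ in the cube. Let $(e_j)$ be the dual basis. From $u_{-y_j}=2u_0-u_{y_j}$ and $\sum_ju_0(e_j)=1$, we get
$$\sum_j u_{-y_j}(e_j)=2-n.$$
So for some $j$, the affine function $y\mapsto u_y(e_j)$ is at most $-1+2/n$ at a point of the cube, and hence at a vertex $x$. For any state $q$, the rule $q\to g_x(q_j)$ has weight $2^{-n}u_x(e_j)$, while $P_q(g_x)=2^{-n}$. □

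### 3.2 Stability

Bounded weights alone would still allow an error to grow by a constant factor at each node. The next theorem excludes this, with a bound that contains no parameter of the language.

**Theorem 2.** *Change the initial and rule weights of a bounded representation of $p$ by amounts whose absolute values sum to at most $\Lambda$. The series $\hat p$ computed by the new WTA satisfies, for every $N$,*
$$\sum_{|t|\le N}|\hat p(t)-p(t)|\le(1+\Lambda)^{N+1}-1.$$

*Proof.* For a multilinear form $G$ on $V$, let $\|G\|$ be the infimum of $G^+(s,\dots,s)+G^-(s,\dots,s)$ over all decompositions $G=G^+-G^-$ into positive forms. Such decompositions exist, since the tensor products of the $p_j$ are positive and span all forms. This defines a seminorm, which is the absolute value for forms without arguments.

Suppose that $G$ has at least one argument. Let $G_j$ be the form obtained by putting $e_j$ in the first argument. Let $E_fG$ be the form obtained by substituting $\mu(f)(\cdot,\dots,\cdot)$ in that argument. Then
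$$\|G_j\|\le\|G\|,\qquad\sum_f\|E_fG\|\le\|G\|.\tag{5}$$
Indeed, for positive $G$ both left-hand sides are at most $G(s,\dots,s)$. For the first, write $e_j=(s+e_j)/2-(s-e_j)/2$. For the second, use (3). The general case follows by decomposing $G$.

Let $\hat\mu$, $\hat\lambda$ and $\hat E_f$ be the maps, the initial form and the substitution operators of the new WTA. The form $(\hat E_f-E_f)G$ is a linear combination of the forms $p_{j_1}\otimes\dots\otimes p_{j_k}\otimes G_j$. The coefficient of each is the change in the weight of $q_j\to f(q_{j_1},\dots,q_{j_k})$. Each of these forms has seminorm at most $\|G_j\|$, so
$$\sum_f\|(\hat E_f-E_f)G\|\le\Lambda\|G\|.\tag{6}$$

Let $\mathcal C_0=\{\square\}$. Obtain $\mathcal C_{l+1}$ from $\mathcal C_l$ by keeping its trees and, in every other context, replacing the leftmost hole by $f(\square,\dots,\square)$ for each $f$ in turn. All trees of size at most $N$ belong to $\mathcal C_N$. Put
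$$G_c=p\circ\mu(c),\qquad\hat G_c=\hat\lambda\circ\hat\mu(c),\qquad\epsilon_l=\sum_{c\in\mathcal C_l}\|\hat G_c-G_c\|.$$
We have $\epsilon_0\le\Lambda$, and (5) gives $\sum_{c\in\mathcal C_l}\|G_c\|\le1$. Now
$$\hat E_f\hat G_c-E_fG_c=E_f(\hat G_c-G_c)+(\hat E_f-E_f)\hat G_c.$$
By (5) and (6), $\epsilon_{l+1}\le\epsilon_l+\Lambda(1+\epsilon_l)$. Hence $1+\epsilon_N\le(1+\Lambda)^{N+1}$. □

### 3.3 Generative Models with Finite Precision

A perturbed automaton may take negative values or fail to have mass one. A suitable rounding avoids both defects and gives a multiplicative guarantee on every tree. Let $M=\sum_fn^{\operatorname{rank}(f)}$ be the number of rules per state.

**Theorem 3.** *Let $p$ be an RSTL of rank $n$, let $0<\gamma<1$, and put*
$$b=\left\lceil\log_2(2mnM)+n\log_2\frac{m+2}{\gamma}\right\rceil.$$
*There is a normalised WTA with $n$ states, whose weights are multiples of $2^{-b}$ in $[-1,1]$, that computes a strongly consistent language $\tilde p$ with*
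$$\tilde p(t)\ge(1-\gamma)^{|t|+1}p(t)\quad\text{for all }t.$$
*In particular, $\sum_t|\tilde p(t)-p(t)|\le2\sum_tp(t)\min\{1,\gamma(|t|+1)\}$.*

*Proof.* We work in a bounded representation.

*Step 1: a uniform resolvent bound.* Define the positive linear map
$$Ax=\sum_f\sum_{l=1}^{\operatorname{rank}(f)}\mu(f)(s,\dots,s,x,s,\dots,s),$$
where $x$ is in position $l$. Since $As\preceq ms$, its operator norm for $\|\cdot\|_s$ is at most $m$.

Its spectral radius is at most one. To see this, let $0<z<1$, and put $s_z=\sum_tz^{|t|}\mu(t)$ and $v_z=\sum_t|t|z^{|t|}\mu(t)$. Define $A_z$ as $A$, with $s_z$ in place of $s$. Differentiating $s_z=z\sum_f\mu(f)(s_z,\dots,s_z)$ gives $v_z=s_z+zA_zv_z$. The vector $v_z$ is interior, so $zA_z$ has norm at most one for $\|\cdot\|_{v_z}$. The claim follows as $z\to1$, by continuity of the spectral radius.

Thus $B=I-(1-\gamma)A$ has norm at most $m+1$, and its eigenvalues $\lambda_i$ have modulus at least $\gamma$. Expanding the Cayley–Hamilton identity $\prod_i(I-B/\lambda_i)=0$ gives
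$$\|B^{-1}\|_s\le\sum_{j=1}^n\binom nj\gamma^{-j}(m+1)^{j-1}\le L,\qquad\text{where } L=\Big(\frac{m+2}\gamma\Big)^n.$$
The vector $v=B^{-1}s=\sum_{h\ge0}(1-\gamma)^hA^hs$ therefore satisfies
$$s\preceq v\preceq Ls,\qquad(1-\gamma)Av=v-s.\tag{7}$$

*Step 2: rounding.* Put $\gamma'=1/(2mL)$. Then $\gamma'\le\gamma$ and $2^{-b}\le\gamma'/(nM)$. Fix a constant $a$, and modify the weights as follows:

- replace each rule weight $w$ by $(1-\gamma)w+\gamma'/M$;
- add a further $\gamma-\gamma'$ to each rule $q\to a$;
- replace each $\tau(q)$ by $(1-\gamma)\tau(q)+\gamma/n$.

The initial weights, and the weights of each state, still sum to one. In each of these lists, round the partial sums down to multiples of $2^{-b}$. This preserves the total and changes each entry by less than $2^{-b}$.

The new maps are $\tilde\mu(f)=(1-\gamma)\mu(f)+\rho(f)$, with the extra term $(\gamma-\gamma')s$ when $f=a$. Here
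$$\rho(f)(e_{j_1},\dots,e_{j_k})=\frac{\gamma'}M\Big(s+\sum_i\xi_ie_i\Big)$$
for numbers $|\xi_i|\le1/n$ that depend on $f,j_1,\dots,j_k$. These vectors lie in $K$ by (4). Since vectors of $K$ have nonnegative coordinates, $\rho(f)$ is positive. The preserved totals give
$$\sum_f\tilde\mu(f)(s,\dots,s)=s,\qquad\sum_f\rho(f)(s,\dots,s)=\gamma's.$$

The new initial form $\tilde\lambda$ is $(1-\gamma)p$ plus a nonnegative combination of the $p_j$, and $\tilde\lambda(s)=1$. By Lemma 2, all new weights lie in $[-1,1]$. By induction, $\tilde\mu(t)\succeq(1-\gamma)^{|t|}\mu(t)$. This proves that all state series are nonnegative, and gives the lower bound on $\tilde p$.

*Step 3: consistency.* Define $\tilde A$ from $\tilde\mu$ as $A$ was defined from $\mu$, with the same vector $s$. By (7),
$$\tilde Av\preceq v-s+\gamma'mLs=v-\tfrac12s\preceq\big(1-\tfrac1{2L}\big)v.$$
Let $x_h$ be the sum of $\tilde\mu(t)$ over the trees of height less than $h$. Then $x_0=0$ and $x_{h+1}=\sum_f\tilde\mu(f)(x_h,\dots,x_h)$, so $0\preceq x_h\preceq s$. Changing one argument at a time gives $s-x_{h+1}\preceq\tilde A(s-x_h)$. Hence
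$$0\preceq s-x_h\preceq\big(1-\tfrac1{2L}\big)^hv\longrightarrow0.$$
So $\tilde p$ and all the states have mass one. Counting nodes by depth gives $\sum_t|t|\tilde\mu(t)=\sum_h\tilde A^hs$, which converges.

The last assertion follows from $\sum_t|\tilde p(t)-p(t)|=2\sum_t\max\{0,p(t)-\tilde p(t)\}$. □

For given $\mathcal F$, $n$ and $\gamma$, a single finite set of generative models thus serves all RSTL of rank $n$, including those of infinite average size.

## 4 Almost Probabilistic Representations

**Definition 2.** *A normalised WTA is* $\varepsilon$-probabilistic *if its negative initial weights sum to at least $-\varepsilon$, and so do the negative rule weights of each state.*

Some RSTL have no $0$-probabilistic WTA [2]. Proposition 1 shows that $\varepsilon$ cannot be made arbitrarily small with the minimal number of states. With more states, every positive $\varepsilon$ is attainable.

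Fix $0<\varepsilon\le1$ and put $\delta=\varepsilon/(6mn^m)$. Let $N\ge1$ be such that every stochastic language in $W_p$ gives probability at most $\delta/2$ to the trees of size greater than $N$. Such an $N$ always exists: in a bounded representation, each of these languages is pointwise at most $p_1+\dots+p_n$.

**Theorem 4.** *Every RSTL $p$ of rank $n$ is computed exactly by an $\varepsilon$-probabilistic WTA with at most $(60\,m\,n^{m+2}N/\varepsilon)^n$ states.*

We first approximate $p$ by an automaton with nonnegative weights, and then add states that carry the exact error. The error passes almost entirely to at most one child, where it can be followed by nearly nonnegative rules. The terms that involve several errors have small mass, and Lemma 2 turns small mass into small weights.

*Proof.* We start from a bounded representation.

*Step 1: a nonnegative approximation.* Put
$$\eta=\frac{\delta}{2nN},\qquad z=\frac1{1+\eta n},\qquad\varphi=\sum_jp_j,\qquad R(x)=x+\eta\varphi(x)s.$$
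Let $\mathcal B$ be the set of nonzero vectors of $K$ whose coordinates are multiples of $\eta/n$ in $[0,3]$.

If $x\in K$ and $\varphi(x)=1$, then $R(x)$ lies in a cell of the grid of step $\eta/n$. Each vertex of this cell has the form $x+\eta(s+\sum_j\xi_je_j)$ with $|\xi_j|\le1/n$, and so belongs to $\mathcal B\cup\{0\}$ by (4). By homogeneity, every vector of $R(K)$ is a nonnegative combination of $\mathcal B$.

Define three families of positive maps,
$$\mu_0(f)=z\mu(f),\qquad\mu_1(f)=\mu(f),\qquad\mu_2(f)=zR\circ\mu(f),$$
and extend them to trees. For $\beta_1,\dots,\beta_k\in\mathcal B$, write $\mu_2(f)(\beta_1,\dots,\beta_k)$ as a nonnegative combination of $\mathcal B$. Use the coefficient of $\beta$ as the weight of a rule $\beta\to f(\beta_1,\dots,\beta_k)$. The state series $\nu_\beta$ of this WTA are nonnegative, and by induction
$$\mu_2(t)=\sum_{\beta\in\mathcal B}\nu_\beta(t)\,\beta.\tag{8}$$

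*Step 2: the errors.* For $i=1,2$, put $d_i(t)=\mu_i(t)-\mu_0(t)$. Telescoping gives
$$\begin{aligned}d_i(f(t_1,\dots,t_k))={}&\big(\mu_i(f)-\mu_0(f)\big)\big(\mu_0(t_1),\dots,\mu_0(t_k)\big)\\&+\sum_{l=1}^k\mu_i(f)\big(\mu_0(t_1),\dots,\mu_0(t_{l-1}),d_i(t_l),\mu_i(t_{l+1}),\dots,\mu_i(t_k)\big).\end{aligned}\tag{9}$$
The maps $\mu_i(f)-\mu_0(f)$ are positive, so $d_i(t)\in K$ by induction.

Let $s_i=\sum_t\mu_i(t)$ and $D_i=\sum_td_i(t)$. Since $\sum_f\mu_2(f)(s,\dots,s)=zR(s)=s$, induction on the height shows that $s_2$ exists and $s_2\preceq s$. For $\alpha\in S_s$,
$$\alpha(s-s_0)=\sum_t\alpha(t)(1-z^{|t|})\le N\eta n+\delta/2=\delta.$$
Consequently
$$(1-\delta)s\preceq s_0,s_1,s_2\preceq s,\qquad 0\preceq D_1,D_2\preceq\delta s.\tag{10}$$

Both $D_i$ are interior. Indeed, $D_1\succeq(1-z)s$ and $D_2\succeq z\eta\varphi(\mu(a))s$, where $a$ is a constant with $\mu(a)\ne0$. Lemma 1 provides a basis $(\alpha_{ij})_j$ in $S_{D_i}$, with dual basis $(e_{ij})_j$, such that
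$$d_i(t)=\sum_{j=1}^n\alpha_{ij}(d_i(t))\,e_{ij},\qquad-D_i\preceq e_{ij}\preceq D_i.\tag{11}$$

The elements of $S_{D_i}$ have coordinates in $[-1,1]$ in this basis. Hence there is a set $X_i\subseteq S_{D_i}$ that contains the basis, has at most $\lceil8n/\varepsilon\rceil^n+n$ elements, and approximates every element of $S_{D_i}$ within $\varepsilon/4$ in the $\ell_1$ norm of the coordinates.

*Step 3: the states.* As states we take the series $\nu_\beta/\langle\nu_\beta\rangle$ with $\nu_\beta\neq0$, and the series $\alpha\circ d_i$ with $\alpha\in X_i$ and $i=1,2$. The masses $\langle\nu_\beta\rangle$ are finite, because $\varphi(\beta)>0$ and $\sum_\beta\langle\nu_\beta\rangle\varphi(\beta)=\varphi(s_2)$. All these states are stochastic.

With $Y=mn^{m+2}N/\varepsilon$, we have $3n/\eta=36Y$. The number of states is therefore at most $(37Y)^n+2(9Y)^n+2n\le(60Y)^n$.

*Step 4: the rules.* States of the first kind inherit nonnegative rules from Step 1. Consider a state $\alpha\circ d_i$, and apply $\alpha$ to (9). Each resulting term is a positive form $G$. At most one of its arguments is $d_i(t_l)$. The others, which we call *ordinary*, are values of $\mu_0$, $\mu_1$ or $\mu_2$.

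Let $\bar G$ be the value of $G$ with $s$ in the ordinary arguments and $D_i$ in the remaining one, if there is one. The masses of all the terms, over all symbols $f$, add up to $\alpha(D_i)=1$. By (10),
$$\sum\bar G\le(1-\delta)^{-m}\le4/3.\tag{12}$$

In the ordinary arguments, substitute $\mu_0=\mu_2-d_2$ and $\mu_1=\mu_2-d_2+d_1$, and expand. The *main part* of a term has $\mu_2$ in all its ordinary arguments. The other parts are *corrections*.

For each $h\ge1$, at most $\binom mh2^h$ corrections have $d_1$ or $d_2$ in exactly $h$ ordinary arguments. Expand such a correction into products of state series, using (8) and (11). There are at most $n^m$ choices of the indices in (11). Lemma 2 bounds each coefficient by replacing every dual basis vector with the corresponding $D_1$ or $D_2$. Summing over the $\beta$ then replaces the vectors $\langle\nu_\beta\rangle\beta$ by $s_2$.

By (10), the absolute values of the coefficients of this correction sum to at most $n^m\delta^h\bar G$. Since $m\delta\le1/6$, all the corrections of the term together contribute at most
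$$n^m\big((1+2\delta)^m-1\big)\bar G\le3m\delta n^m\bar G=\tfrac\varepsilon2\bar G.$$

Now expand the main part by (8). If all its arguments are ordinary, every coefficient is nonnegative. Otherwise, fix vectors $\langle\nu_\beta\rangle\beta$ in the ordinary arguments. What remains of $G$ is an element of $K^*$, which we write $\kappa\alpha'$ with $\kappa\ge0$ and $\alpha'\in S_{D_i}$. The numbers $\kappa$ sum to at most $\bar G$.

Write $\alpha'$ as an element of $X_i$ plus a combination of the $\alpha_{ij}$ whose coefficients have absolute sum at most $\varepsilon/4$. The main part then contributes negative weights of absolute sum at most $\frac\varepsilon4\bar G$.

We have obtained identities of the form (1). By (12), the negative weights of the state have absolute sum at most $\frac43(\frac\varepsilon2+\frac\varepsilon4)=\varepsilon$.

Finally, $p(t)=p(\mu_2(t))+p(d_1(t))-p(d_2(t))$. The first summand gives nonnegative initial weights, by (8). By (10) and (11), the other two give initial weights of absolute sum at most $2n\delta\le\varepsilon$. □

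**Corollary 1.** *For each fixed RSTL, a number of states polynomial in $1/\varepsilon$ suffices.*

*Proof.* The size generating function of a rational tree series is algebraic [12]. Thus $g_j(x)=\sum_tp_j(t)x^{|t|}$ is algebraic, and it tends to $1$ as $x$ increases to $1$. Its Puiseux expansion gives $1-g_j(x)=O((1-x)^\kappa)$ for some $\kappa>0$, which we may take common to all $j$. With $x=1-1/N$, we obtain
$$\tfrac12\sum_{|t|>N}p_j(t)\le1-g_j(x)=O(N^{-\kappa}).$$
So we can take $N=O(\varepsilon^{-1/\kappa})$. □

## 5 Effective Normalisation

In this section, the input is a WTA with rational weights that is promised to compute a stochastic language. An algorithm may output real weights, each given by a program that approximates it to any requested precision.

### 5.1 Minimal Representations

On words, that is, when $m=1$, the exchange procedure of [8] finds a minimal normalised WTA with weights in $[-2,2]$. Start from a basis of residuals. If $p$, or the residual of a basis element by one letter, has a coordinate of absolute value greater than $2$, exchange it with the corresponding basis element. Each exchange more than doubles the absolute determinant, so the procedure stops.

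A single binary symbol makes the task impossible, whatever constant replaces $2$.

**Theorem 5.** *There are an alphabet and an integer $n_0$ such that, for every integer $C\ge1$, no algorithm performs the following task: given a WTA with rational weights and $n_0$ states that computes a strongly consistent stochastic language, output an equivalent minimal normalised WTA with all weights in $[-C,C]$.*

*Proof.* There are disjoint recursively enumerable sets $E_1,E_2\subseteq\mathbb N$ such that no recursive set contains $E_1$ and avoids $E_2$ [13]. By Matiyasevich's theorem [14], there are integer polynomials $Q_1,Q_2$ in $k+1$ variables such that $e\in E_i$ if and only if $Q_i(e,\cdot)$ has a zero in $\mathbb N^k$.

The alphabet has a constant $a$, unary symbols $b_1,\dots,b_k,g^+,g^-,h^+,h^-$, and a binary symbol $f$. Call a tree $t$ over $a,b_1,\dots,b_k$ a *word*, and let $\#t\in\mathbb N^k$ count its symbols $b_j$. For a positive integer $Z$, to be chosen below, define on words
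$$\nu(t)=(k+1)^{-|t|},\qquad u_i(t)=\nu(t)\big(1+Z\,Q_i(e,\#t)^2\big).$$
The series $\nu$ is stochastic, and under it $\#t$ has generating function $1/(k+1-\sum_jx_j)$. Hence the masses $U_i=\langle u_i\rangle$ are rational and can be computed. Put
$$p\big(f(g^\sigma(t),h^{\sigma'}(t'))\big)=\frac{u_1(t)u_2(t')+\sigma\sigma'Z\,\nu(t)\nu(t')}{4U_1U_2}$$
for words $t,t'$, and let $p$ vanish elsewhere.

For every $e$, at least one of the $Q_i(e,\cdot)$ has no zero. So $u_1(t)u_2(t')\ge(1+Z)\nu(t)\nu(t')$, and $p$ is nonnegative. Its mass is one. Its average size is finite, since the size has a geometric tail under $\nu$.

A WTA with rational weights for $p$ can be built from $e$ and $Z$. Its state series are:

- the products of $\nu$ with the monomials in $\#t$ of degree at most $2\max_i\deg Q_i$;
- the series $g^\sigma(t)\mapsto u_1(t)$ and $g^\sigma(t)\mapsto\sigma\nu(t)$, and their two analogues for $h$ and $u_2$;
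- the series $p$ itself.

Their number $n_0$ depends neither on $e$ nor on $Z$. We choose $Z=2n_0^3C^2$.

Every $r\in W_p$ satisfies
$$r(g^\sigma(t))=\frac{x\,u_1(t)+y_1(r)\,\sigma\nu(t)}{2U_1}$$
for all words $t$ and signs $\sigma$, with suitable numbers $x$ and $y_1(r)$, because every $\dot cp$ does. The number
$$y_1(r)=(k+1)U_1\big(r(g^+(a))-r(g^-(a))\big)$$
is linear in $r$. Define $y_2(r)$ in the same way from $h^\pm$ and $U_2$.

Suppose that $r$ is stochastic. Then $x\le1$, since $x$ is the mass that $r$ gives to the trees $g^\sigma(t)$. If $e\in E_1$, some word has $u_1(t)=\nu(t)$, and nonnegativity forces $|y_1(r)|\le x\le1$. Likewise, $e\in E_2$ forces $|y_2(r)|\le1$.

Assume that the algorithm exists, and run it on this WTA. Let $Y_i$ be the maximum of $|y_i(r_q)|$ over the states of its output. There are at most $n_0$ states, and their series lie in $W_p$ by minimality. Apply $y_1\otimes y_2$ to the function $(t_1,t_2)\mapsto p(f(t_1,t_2))$. This gives
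$$Z=\sum_{q,q_1,q_2}\tau(q)\,w\big(q\to f(q_1,q_2)\big)\,y_1(r_{q_1})\,y_2(r_{q_2})\le n_0^3C^2\,Y_1Y_2,$$
so $Y_1Y_2\ge2$.

If $e\in E_1$, then $Y_1\le1$. If $e\in E_2$, then $Y_2\le1$, and hence $Y_1\ge2$. For every $e$, we can compute a rational number within $1/4$ of $Y_1$ and compare it with $3/2$. This separates $E_1$ from $E_2$ recursively, a contradiction. □

### 5.2 Almost Probabilistic Representations

The obstacle disappears when minimality is dropped. The construction of Section 4 starts from a bounded representation, so we give a different one, in which the states are visibly nonnegative. We do not claim the size bound of Theorem 4 for it.

**Theorem 6.** *There is an algorithm that, given a WTA with rational weights computing a stochastic language $p$ and a rational number $0<\varepsilon\le1$, outputs an $\varepsilon$-probabilistic WTA for $p$.*

*Proof.* Given an integer $H$, call a tree *high* if its height is at least $H$, and *low* otherwise. Let $r^H$ be the series that equals $r$ on high trees and vanishes on low ones. A *family* consists of the point masses at all low trees and finitely many nonzero series $(\dot cp)^H$.

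*Existence.* We show that some family, with each member divided by its mass, carries an $(\varepsilon/2)$-probabilistic WTA for $p$. Point masses have rules of weight one. We include $p^H$ if it is nonzero, so the initial weights are nonnegative. If $p$ has finite support, the point masses suffice for large $H$, so assume that it does not.

Let $X$ be the set of nonzero series $(\dot cp)^H$, each divided by its mass. This is a bounded set, and its span has dimension at most $n$. Choose in $X$ a basis $(u_j)$ of this span whose absolute determinant is at least half the supremum. The coordinates of the elements of $X$ then lie in $[-2,2]$.

Define $\ell_j\in V$ by $r^H=\sum_jr(\ell_j)u_j$ for $r\in W_p$, and put $y=\sum_{t\text{ high}}\mu(t)$. For every context $c$ with one hole,
$$|(\dot cp)(\ell_j)|\le2(\dot cp)(y).\tag{13}$$
As $H$ grows, $y$ tends to $0$. The $\dot cp$ span $W_p$, so (13) shows that all the $\ell_j$ tend to $0$. Since $s$ is interior, we can fix $H$ such that
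$$-\delta s\preceq\ell_j\preceq\delta s\quad\text{for all }j,\qquad\text{where }\delta=\frac{\varepsilon}{2^{m+3}n^m}.$$
Take as further states a finite subset of $X$ that contains the basis and approximates all of $X$ within $\varepsilon/4$ in the $\ell_1$ norm of the coordinates.

Consider a member $r^H$ of the family, with $r=\dot cp$, and a symbol $f$. Split the function $r^H(f(t_1,\dots,t_k))$ according to the set $I$ of positions of the high children and the values of the low children.

If $I$ is empty, we get a nonnegative multiple of a product of point masses.

If $|I|=1$, we get a nonnegative multiple of a product of point masses and one element of $X$. Write that element as a nearby state plus a combination of the $u_j$. Over all such terms and all $f$, this creates negative weights of absolute sum at most $\frac\varepsilon4\langle r^H\rangle$.

If $|I|\ge2$, expand each high argument by $\mu(t)=\sum_ju_j(t)\ell_j$. Put $G=r\circ\mu(f)$, and fix a position $l\in I$. By (13), the two forms
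$$2G(\dots,y,\dots)\pm G(\dots,\ell_j,\dots),$$
with the displayed vector in position $l$, are nonnegative on trees in the other arguments. They are therefore positive. Apply Lemma 2 to both, and sum over the low trees and the at most $n^m$ choices of indices. The coefficients arising from $I$ have absolute sum at most
$$2n^m\delta\,G(s,\dots,s,y,s,\dots,s).$$
The last factor is at most the mass that $r^H$ gives to the trees with root $f$. Summing over $I$ and $f$ gives at most $2^{m+1}n^m\delta\langle r^H\rangle=\frac\varepsilon4\langle r^H\rangle$. Division by $\langle r^H\rangle$ completes the proof of existence.

*Search.* Before division by their masses, the members of a family are computed by WTA with rational weights that can be built from the input. The weights that satisfy (1) for a given family and compute $p$ form an affine space defined by rational linear equations. Rational points are dense in this space. Hence some family has a rational solution whose negative weights, after normalisation, have absolute sum less than $\varepsilon$ at each state and in the initial vector.

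Enumerate all families and all rational weights. Equivalence of WTA over $\mathbb Q$ is decidable [15]. So we can check that the members are nonzero, and that the proposed WTA computes them and $p$.

The masses are computable real numbers. Indeed, truncating $\langle(\dot cp)^H\rangle$ to the trees of size at most $N$ causes an error of at most $1-\sum_{|t|\le N}p(t)$. The required strict inequalities can therefore be confirmed whenever they hold. Run these tests in parallel, and output the first candidate that passes. □

## 6 Conclusion

The normalisation theorem of [3] holds, for the same languages and with the same number of states, with an optimal bound on the weights. The bounded representation is stable under perturbation and can be rounded without losing its probabilistic meaning. Additional states make the negative weights as small as desired. Almost probabilistic automata can be computed, whereas bounded minimal ones exist but cannot be computed as soon as trees branch.

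Two quantitative questions remain open. We do not know whether the number of states in Theorem 4 can be bounded in terms of $m$, $n$ and $\varepsilon$ alone. We also have no bound on the running time of the algorithm of Theorem 6.

## References

1. Denis, F., Habrard, A.: Learning rational stochastic tree languages. In: ALT 2007. LNCS (LNAI), vol. 4754, pp. 242–256. Springer (2007)
2. Denis, F., Esposito, Y.: On rational stochastic languages. Fundamenta Informaticae 86, 41–77 (2008)
3. Denis, F., Gilbert, É., Habrard, A., Ouardi, F., Tommasi, M.: Relevant representations for the inference of rational stochastic tree languages. In: ICGI 2008. LNCS (LNAI), vol. 5278, pp. 57–70. Springer (2008)
4. Smith, N.A., Johnson, M.: Weighted and probabilistic context-free grammars are equally expressive. Computational Linguistics 33(4), 477–491 (2007)
5. Agarwal, S., Thakkar, A.: Localising stochasticity in weighted automata. arXiv:2602.23805 (2026)
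6. Rabusseau, G., Denis, F.: Learning negative mixture models by tensor decompositions. arXiv:1403.4224 (2014)
7. Rabusseau, G., Balle, B., Cohen, S.B.: Low-rank approximation of weighted tree automata. In: AISTATS 2016. arXiv:1511.01442
8. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. Journal of Computer and System Sciences 74(1), 97–114 (2008)
9. Liu, A., Moitra, A.: Model stealing for any low-rank language model. arXiv:2411.07536 (2024)
10. Heller, A.: On stochastic processes derived from Markov chains. Annals of Mathematical Statistics 36, 1286–1291 (1965)
11. Aubrun, G., Lami, L., Palazuelos, C., Plávala, M.: Entangleability of cones. Geometric and Functional Analysis 31, 181–205 (2021)
12. Berstel, J., Reutenauer, C.: Recognizable formal power series on trees. Theoretical Computer Science 18, 115–148 (1982)
13. Rogers, H.: Theory of Recursive Functions and Effective Computability. McGraw-Hill (1967)
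14. Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)
15. Seidl, H.: Deciding equivalence of finite tree automata. SIAM Journal on Computing 19(3), 424–437 (1990)
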